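\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Existence of Optimal Controls for Analytic Control--Affine Systems with Irregular Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xu showed that a solvable linear--quadratic problem with a singular control weight splits into a regular problem and a terminal constraint. We study the existence question for nonlinear control--affine systems with a nonnegative state cost and a constant semi--definite control weight, under a no--escape assumption.

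For real--analytic data, a square--integrable optimal control exists for every initial pair and every continuous coercive terminal cost if and only if three conditions hold: an explicit family of Poisson brackets vanishes on the conormal spaces of an explicit foliation, certain unions of leaves are closed, and the terminal state can be moved along its leaf at no extra running cost. The problem then splits into two layers, and the modified terminal cost is the minimum of the original one over each leaf.

For smooth data and a single terminal cost, a two--layer splitting is equivalent to solvability together with lower semicontinuity of the value. If that cost is $C^2$, all the brackets vanish at every optimal initial costate, except over a set of initial pairs of codimension at least one. An infinite--horizon version is given for problems with a continuous value.
\end{abstract}

\section{Introduction}\label{s1}

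The classical existence theorems of optimal control require bounded inputs or a cost that grows in every input direction~\cite{Cesari}. Both fail when the inputs are unconstrained and the control weight $R$ is singular. Minimizing sequences may then become impulsive, and an optimal control may or may not exist.

For linear--quadratic (LQ) problems this question is well understood. State transformations show that particular initial values are usually needed~\cite{Ho}. Geometric methods describe the impulsive solutions~\cite{HS,WKS}. Generalized algebraic Riccati equations characterize the absence of impulses~\cite{FN1,FN2}, and perturbation of $R$ characterizes solvability through minimizing sequences~\cite{SLY}. Zhang and Xu~\cite{ZX,ZX2} identified the mechanism behind the solvable irregular cases. The terminal weight is changed by a matrix $P_1(T)$ so that the problem becomes regular, and the inputs left undetermined by this first layer are used in a second layer to enforce $P_1(T)x(T)=0$.

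For nonlinear systems, earlier work has mainly followed two routes. One enlarges the class of controls so that generalized minimizers exist~\cite{BR,GS}. The other assumes that a minimizer exists and derives higher--order necessary conditions~\cite{GK,Krener}. To our knowledge, neither gives a necessary and sufficient condition for the existence of ordinary minimizers. The LQ arguments do not carry over, because there is no Riccati equation and the value may be nonsmooth or discontinuous.

Our main result, Theorem~\ref{main}, gives such a condition for analytic control--affine systems satisfying Assumption~\ref{A}. It characterizes solvability for all initial pairs and all continuous coercive terminal costs. It assumes no commutativity of the input fields, no constant rank, no convexity in the state and no regularity of the value. It shows that existence forces the state space to be foliated by leaves that the running cost cannot distinguish along. The first layer optimizes across the leaves, and the second selects the terminal point within a leaf.

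Three further results concern a single terminal cost. Theorem~\ref{reg} expresses regularity by Poisson brackets when the data are analytic. Theorem~\ref{two} proves the two--layer principle for smooth data when the value is lower semicontinuous. Theorem~\ref{thin} shows, for $C^2$ terminal costs, that optimal controls at which some bracket is nonzero can start only from a thin set.

Several tools are borrowed. The two--layer viewpoint comes from~\cite{ZX}, and modified terminal costs also occur as ``face--lifts'' in finance~\cite{BCS}. Generating constraints by Poisson brackets goes back to Dirac~\cite{Dirac}. The approximate solutions in Lemma~\ref{exchange} follow the viability construction of Haddad~\cite{Haddad}. Theorem~\ref{thin} is in the spirit of Derridj's theorem on characteristic points~\cite{Derridj}, and its proof uses Minty's parametrization~\cite{Minty} and a classical cone argument~\cite{Saks}.

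Section~\ref{s2} states the problems. Sections~\ref{s3} and~\ref{s4} treat the finite and infinite horizons, and Section~\ref{s5} concludes. The proofs are in the Appendices.

A prime denotes transposition. We write $\cL$ for the set of lower semicontinuous (lsc) functions $\R^n\to[0,\infty]$. A function is \emph{coercive} if its sublevel sets are bounded. The \emph{indicator} of a set equals $0$ on the set and $\infty$ elsewhere. For $k\in\cL$, we write $p\in\partial k(x)$, and call $p$ a proximal subgradient, if $k(x)<\infty$ and, for some $\rho$,
\[
k(y)\ge k(x)+p'(y-x)-\rho\|y-x\|^2
\]
for $y$ near $x$. Since $k\ge0$, this holds for all $y$ after $\rho$ is increased. For smooth functions of $(x,p)$ we put $\vec\phi=(\phi_p,-\phi_x)$ and $\{\phi,\psi\}=\phi_p'\psi_x-\phi_x'\psi_p$. Thus $\{\phi,\psi\}$ is the derivative of $\psi$ along $\vec\phi$.

\section{Problem Formulation}\label{s2}

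Consider a control--affine system whose running cost is $q(x)+u'Ru$, with $R\ge0$ constant and singular. After a constant change of input, $u=(v,w)\in\R^{m_0}\times\R^{m_1}$ and
\begin{gather}
\dot x=f(x)+B(x)v+G(x)w,\qquad x(0)=x_0,\label{sys}\\
J_h(\tau,x_0;u)=C(\tau,x_0;u)+h(x(\tau)),\qquad
C(\tau,x_0;u)=\int_0^\tau\Big[q(x)+\tfrac12\|v\|^2\Big]dt.\label{cost}
\end{gather}
Here $\tau>0$ is the time to go, $u\in L^2(0,\tau)$, $h\ge0$ and $m_0=\operatorname{rank}R$, which may be zero. The columns of $B$ and $G$ are denoted by $b_j$ and $g_i$. The following assumption is in force throughout.

\begin{assumption}\label{A}
The data $f,B,G,q$ are $C^\infty$, and $q\ge0$. For each $r$ there is an $r_1$ such that, if $\tau\le r$ and $\|u\|_{L^1}\le r$, every solution of the state equation that meets the ball $\|x\|\le r$ at some time in $[0,\tau]$ exists on $[0,\tau]$ and stays in the ball $\|x\|\le r_1$.
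\end{assumption}

The second part holds, for example, for fields of linear growth and for strictly triangular systems. By \emph{analytic data} we mean that $f,B,G,q$ are real--analytic. This is never required of $h$.

\medskip
\textbf{Problem 1:} For every initial pair $(\tau,x_0)\in(0,\infty)\times\R^n$, find a control that attains
\[
V_\tau h(x_0)=\inf_uJ_h(\tau,x_0;u).
\]
If this is possible, we say that Problem~1 is \emph{solvable for $h$}.

For the infinite horizon, suppose that $f(0)=0$ and $q(0)=0$. Let $\mathcal U(x_0)$ be the set of $u\in L^2(0,\infty)$ for which $x(t)\to0$.

\medskip
\textbf{Problem 2:} For every $x_0$, find a control in $\mathcal U(x_0)$ that attains
\[
V_\infty(x_0)=\inf_{u\in\mathcal U(x_0)}C(\infty,x_0;u).
\]

We now describe the irregularity. Put
\[
\sigma_0=\cH(x,p)=q(x)+p'f(x)-\tfrac12\|B'(x)p\|^2,\qquad
\sigma_i=p'g_i(x),\quad 1\le i\le m_1.
\]
If $h\in C^2$ and $u$ is optimal, the maximum principle gives a costate $p$ such that $v=-B'p$ and $\lambda=(x,p)$ solves
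\begin{equation}
\dot\lambda=\vec\sigma_0(\lambda)+\sum_{i=1}^{m_1}w_i\vec\sigma_i(\lambda),\label{ham}
\end{equation}
with $p(\tau)=\nabla h(x(\tau))$ and $G'p\equiv0$. The last condition does not determine $w$.

Let $\cI$ be the linear span of the iterated brackets
\begin{equation}
\{\sigma_{a_1},\{\sigma_{a_2},\dots\{\sigma_{a_r},\sigma_i\}\dots\}\},\qquad
r\ge0,\quad 0\le a_j\le m_1,\quad 1\le i\le m_1,\label{br}
\end{equation}
and let $Z\subset\R^{2n}$ be their common zero set. By the Jacobi identity, $\cI$ is closed under the Poisson bracket.

If $w$ is fixed, the minimization over $v$ is a standard problem. For a terminal cost $k\ge0$, write
\[
S^w_\tau k(x_0)=\inf_vJ_k(\tau,x_0;v,w),\qquad S_\tau=S_\tau^0.
\]
For $k\in\cL$ this infimum is attained (Lemma~\ref{compact}). We call $k\in\cL$ \emph{regular} if $S^w_\tau k=S_\tau k$ for all $\tau$ and $w$. In that case $V_\tau k=S_\tau k$ and $w$ may be chosen arbitrarily, as in the regular LQ case of~\cite{ZX}.

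\section{Solution to Problem 1}\label{s3}

\subsection{Regular Case}

The range condition on the Riccati solution has the following nonlinear form.

\begin{theorem}\label{reg}
Let $k\in\cL$. If $k$ is regular, then
\begin{equation}
(x,p)\in Z\qquad\text{whenever }p\in\partial k(x).\label{range}
\end{equation}
For analytic data, \eqref{range} conversely implies that $k$ is regular.
\end{theorem}
\emph{Proof.} See Appendix~\ref{aB}.

\subsection{Irregular Case}

We first fix the terminal cost.

\begin{theorem}\label{two}
Let $h\in\cL$. Problem~1 is solvable for $h$, with a value that is lsc on $(0,\infty)\times\R^n$, if and only if there is a function $\bar h\in\cL$ with the following properties.
\begin{enumerate}
\item $\bar h\le h$, and $\bar h$ is regular.
\item Whenever $S_\tau\bar h(x_0)<\infty$, there are a $w$ and a minimizer $v$ of $J_{\bar h}(\tau,x_0;\cdot,w)$ that achieve
\begin{equation}
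h(x(\tau))=\bar h(x(\tau)).\label{term}
\end{equation}
\end{enumerate}
In this case $V_\tau h=S_\tau\bar h$, the optimal controls of finite cost are those in item~2, and
\begin{equation}
\bar h(x)=\liminf_{\tau\downarrow0,\;y\to x}V_\tau h(y).\label{hbar}
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{aC}.

\begin{remark}
For finite continuous $h$, the value is an infimum of continuous functions and is upper semicontinuous (usc). The requirement in Theorem~\ref{two} is then continuity of the value, and it cannot be dropped. Take $\dot x=1+xw$, $q=0$ and a continuous $h\ge0$ with $h(-1)=0$ and $\min_{x\ge0}h=h(1)=1$. The problem is solvable, with value $0$ for $x_0<0$ and $1$ for $x_0\ge0$. This value is not of the form $S_\tau\bar h(x_0)=\bar h(x_0+\tau)$.
\end{remark}

The next result assumes neither continuity of the value nor solvability at every pair.

\begin{theorem}\label{thin}
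Let $h\in C^2$. Let $E$ be the set of initial pairs that admit an optimal control whose costate satisfies $(x_0,p(0))\notin Z$. Then $E\subset\R^{n+1}$ is covered by countably many Lipschitz images of subsets of $\R^n$. In particular, if $Z$ is empty, almost no initial pair admits an optimal control.
\end{theorem}
\emph{Proof.} See Appendix~\ref{aD}.

\medskip
The dimension is sharp. For $f=0$, $\dot x_1=w$, $q=x_1^2$ and $h=0$, the set $Z$ is empty and $E$ is the hyperplane $x_1=0$.

We now turn to the main result. For $\phi\in\cI$, define
\[
X_\phi(x)=\phi_p(x,0),\qquad \cD(x)=\{X_\phi(x):\phi\in\cI\}.
\]
The orbit $L(x)$ of the vector fields $X_\phi$ through $x$ is called the \emph{leaf} of $x$. Leaves may have different dimensions. Let $K(\tau,x_0,a)$ be the set of states reachable from $x_0$ at time $\tau$ with running cost $C\le a$. Let $K_0(\tau,x_0,a)$ be the compact subset obtained with $w=0$, and put $K_0(0,x_0,a)=\{x_0\}$.

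\begin{theorem}\label{main}
Let the data be analytic. Problem~1 is solvable for every continuous coercive $h:\R^n\to[0,\infty)$ if and only if the following conditions hold.
\begin{enumerate}
\item $\phi(x,p)=0$ for all $\phi\in\cI$, all $x$ and all $p\perp\cD(x)$.
\item For all $\tau\ge0$, $x_0$ and $a\ge0$, the union of the leaves that meet $K_0(\tau,x_0,a)$ is closed.
\item For all $\tau>0$, $x_0$ and $a\ge0$, the set $K(\tau,x_0,a)$ is a union of leaves.
\end{enumerate}
In this case, with
\begin{equation}
\bar h(x)=\min_{y\in L(x)}h(y),\label{leafmin}
\end{equation}
we have $V_\tau h=S^w_\tau\bar h$ for every $w$. A control $(v,w)$ is optimal if and only if $v$ minimizes $J_{\bar h}(\tau,x_0;\cdot,w)$ and \eqref{term} holds.
\end{theorem}
\emph{Proof.} See Appendix~\ref{aE}.

\begin{corollary}\label{cor}
Let the data be analytic.
\begin{enumerate}
\item Under the conditions of Theorem~\ref{main}, near every point of an open dense set there are coordinates $(\xi,\zeta)$ in which $\cD$ is spanned by the $\zeta$--directions and
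\[
\dot\xi=f_1(\xi)+B_1(\xi,\zeta)v,
\]
where $B_1B_1'$ and $q$ depend on $\xi$ only.
\item Let $R=0$ and $\cD(x)=\R^n$ for all $x$, which is the strong accessibility rank condition. Suppose that, for one $h\in C^2$, the initial pairs admitting an optimal control do not form a null set. Then there are an analytic function $\varphi$ and a constant $c$ such that
\[
q=c+f'\nabla\varphi,\qquad G'\nabla\varphi=0.
\]
Hence the running cost is a total derivative. At pairs outside $E$, every optimal control achieves $\nabla(h+\varphi)(x(\tau))=0$.
\end{enumerate}
\end{corollary}
\emph{Proof.} See Appendix~\ref{aF}.

\begin{remark}
For polynomial data, Condition~1 involves only finitely many brackets. The polynomial ideals generated by the brackets of length at most $r$ stabilize, and they do so at the first repetition because each $\{\sigma_a,\cdot\}$ is a derivation. Condition~2 holds whenever the leaves are the level sets of a continuous map. Condition~3 is the controllability required of the second layer. When $R=0$, $q=0$ and there is a single leaf, it is global controllability in arbitrary time. We claim no finite test for Conditions~2 and~3.
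\end{remark}

\begin{remark}
Let $f=Ax$ and $q=\frac12x'Qx$, with $B$ and $G$ constant. For a constant vector $g$,
\[
\{\cH,p'g\}=-p'Ag-x'Qg,\qquad \{p'g,\{\cH,p'g\}\}=-g'Qg.
\]
By induction, either $Z$ is empty or $QA^jG=0$ for all $j\ge0$. In the first case, Theorem~\ref{thin} shows that only particular initial pairs admit an optimal control. In the second, $\cD$ is the controllable subspace of $(A,G)$ and Conditions~1--3 hold. Formula \eqref{leafmin} then determines the matrix $P_1(T)$ of~\cite{ZX} through $\bar h-h=x'P_1(T)x$, and \eqref{term} becomes $P_1(T)x(T)=0$.
\end{remark}

\begin{remark}
In a nonlinear problem, the leaves can contain directions that $w$ alone cannot move. Consider
\[
\dot x_1=w,\qquad \dot x_2=x_1v,\qquad \dot x_3=v,
\]
with an analytic $q=q(x_3)\ge0$, and write $q_3=dq/dx_3$. This problem is solvable for all continuous coercive $h$ exactly when $q_3$ has no zero. Thus $q=e^{x_3}$ qualifies and $q=x_3^2$ does not.

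To see this, put $\pi=p_3+x_1p_2$. Apart from $p_1$, the nonzero brackets \eqref{br} are the functions $p_2F$, where $F$ is obtained from $\pi$ by repeated application of $-\pi\partial_{x_3}-q_3\partial_\pi$ and $p_2\partial_\pi$. They include $p_2^2$ and $-q_3p_2$. At a zero of $q_3$, the space $\cD$ is the $x_1$--axis and $p_2^2$ violates Condition~1. If $q_3$ has no zero, the leaves are the planes $x_3=\text{const}$, and Conditions~1 and~2 hold. For $v\not\equiv0$, varying $w$ moves the terminal state over the whole plane. The input $v\equiv0$ can be replaced by a cheaper nonzero input of mean zero. Hence Condition~3 holds.
\end{remark}

\section{Solution to Problem 2}\label{s4}

\begin{theorem}\label{inf}
Problem~2 is solvable with a finite continuous value if and only if there is a continuous $U:\R^n\to[0,\infty)$ with $U(0)=0$ such that the following conditions hold.
\begin{enumerate}
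\item $S_\tau U=U$ for all $\tau>0$.
\item $U$ is regular. For analytic data this is condition \eqref{range}.
\item For each $x_0$, some $u\in\mathcal U(x_0)$ satisfies $J_U(\tau,x_0;u)=U(x_0)$ for all $\tau$.
\end{enumerate}
In this case $V_\infty=U$, and the controls in item~3 are optimal.
\end{theorem}
\emph{Proof.} See Appendix~\ref{aG}.

\begin{remark}
If $U\in C^2$ satisfies $\cH(x,\nabla U)=0$ and $G'\nabla U=0$, then
\[
J_U(\tau,x_0;u)=U(x_0)+\tfrac12\int_0^\tau\|v+B'\nabla U\|^2dt.
\]
Item~3 then asks that $w$ drive $\dot x=f-BB'\nabla U+Gw$ to the origin. The three items correspond to the algebraic Riccati equations, the range condition and the stabilizability condition in~\cite{ZX}.
\end{remark}

\section{Conclusions}\label{s5}

For analytic control--affine systems satisfying Assumption~\ref{A}, we have characterized the irregular performance indices that admit ordinary optimal controls for all initial pairs and all continuous coercive terminal costs. Every such problem consists of a regular first layer and a terminal constraint, and both are determined by one foliation computed from Poisson brackets. For a single terminal cost, a two--layer splitting exists whenever the problem is solvable and its value is lower semicontinuous. We have not extended the main theorem to smooth non--analytic data or to stochastic systems.

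\appendix

\section{Preliminary Lemmas}\label{aA}

We use three known facts.
\begin{itemize}
\item[(F1)] Let $k\in\cL$ and let $X$ be a smooth vector field. Then $k$ is constant along the integral curves of $X$ if and only if $p'X(x)=0$ whenever $p\in\partial k(x)$. This is the proximal monotonicity criterion of~\cite[Chapter~4]{CLSW}, applied to cutoffs of $\pm X$.
\item[(F2)] The orbits of a family of analytic vector fields partition the space into connected immersed submanifolds. Their tangent spaces are the values of the Lie algebra generated by the family. A smooth curve contained in an orbit is smooth as a curve of that orbit~\cite{Nagano,Sussmann,Stefan}.
\item[(F3)] For such a family and any $\eps>0$, the points reached from a given point by following the fields forward for a total time at most $\eps$ have nonempty interior in the orbit~\cite{Krener74}.
\end{itemize}
A trajectory driven by finitely many fields of the family with $L^2$ coefficients stays in one orbit, since the equation can be solved locally within each orbit.

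\begin{lemma}\label{compact}
Let $k\in\cL$, $\tau_j\to\tau\ge0$ and $x_j\to x$, and let $u_j$, extended by zero, be bounded in $L^2$. Along a subsequence, $u_j$ converges weakly to some $u$, the trajectories converge uniformly, and $J_k(\tau,x;u)\le\liminf J_k(\tau_j,x_j;u_j)$. Consequently $S^w_\tau k$ is attained, $S_\tau k(x)$ is lsc on $[0,\infty)\times\R^n$, and
\begin{equation}
\liminf_{\tau\downarrow0,\;y\to x}S_\tau k(y)=k(x).\label{init}
\end{equation}
\end{lemma}
\begin{proof}
The trajectories are bounded by Assumption~\ref{A}, and equicontinuous by the Cauchy--Schwarz inequality. The integrated state equation is affine in $u$, so it passes to the limit. The $L^2$ norm is weakly lsc. For the inequality $\le$ in \eqref{init}, take $y=e^{-\tau f}x$ and $u=0$.
\end{proof}

Call a function \emph{$G$--invariant} if it is constant along every solution of $\dot\xi=G(\xi)w$ with $w\in L^2$. For $k\in\cL$, this is equivalent to $G'(x)p=0$ for all $p\in\partial k(x)$. Indeed, (F1) covers piecewise constant $w$. For general $w$, approximation and lower semicontinuity show that $k$ does not increase along $\xi$, and $\xi$ can be reversed.

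\begin{lemma}\label{inv}
If $(\tau,x)\mapsto V_\tau h(x)$ is lsc or usc on $(0,\infty)\times\R^n$, then each $V_\tau h$ is $G$--invariant.
\end{lemma}
\begin{proof}
Let $\dot\xi=G(\xi)w$ lead from $x$ to $y$ on $[0,1]$. On $[0,\eps]$, the control $(0,\eps^{-1}w(\cdot/\eps))$ takes $x$ to a point $y_\eps\to y$, and takes a point $x_\eps\to x$ to $y$. Both running costs are $O(\eps)$. Hence
\[
V_{\tau+\eps}h(x_\eps)\le V_\tau h(y)+O(\eps),\qquad
V_\tau h(x)\le V_{\tau-\eps}h(y_\eps)+O(\eps).
\]
Either kind of semicontinuity gives $V_\tau h(x)\le V_\tau h(y)$. Now exchange $x$ and $y$.
\end{proof}

The next lemma allows one free input to be exchanged for any other.

\begin{lemma}\label{exchange}
Let $W:[0,\tau]\times\R^n\to[0,\infty]$ be lsc, with $W(t,\cdot)$ $G$--invariant for $t<\tau$. Suppose that from each $(t,y)$ with $t<\tau$ and $W(t,y)<\infty$ there is a control $(v,w)$ whose trajectory $\xi$ satisfies
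\begin{equation}
W(r,\xi(r))+\int_t^r\big[q(\xi)+\tfrac12\|v\|^2\big]\le W(t,y),\qquad t\le r<\tau.\label{cal}
\end{equation}
Then $S^{\tilde w}_\tau[W(\tau,\cdot)]\le W(0,\cdot)$ for every $\tilde w\in L^2$.
\end{lemma}
\begin{proof}
Fix $x_0$ with $W(0,x_0)<\infty$ and a small $\eps\in(0,1)$. An \emph{$\eps$--solution} on $[0,t]$ consists of $v\in L^2$ and an absolutely continuous $y(\cdot)$ with $y(0)=x_0$ such that
\begin{gather}
\dot y=f(y)+B(y)v+G(y)\tilde w+e,\qquad \int_0^t\|e\|\le\eps\int_0^t(1+\|v\|),\notag\\
W(t,y(t))+\int_0^t\big[q(y)+\tfrac12\|v\|^2\big]\le W(0,x_0)+\eps t.\label{apx}
\end{gather}
By \eqref{apx}, $\|v\|_{L^2}$ is bounded independently of $\eps$, so $\|e\|_{L^1}=O(\eps)$. By Assumption~\ref{A} and Gronwall's inequality, $y$ stays within $O(\eps)$ of the exact trajectory of $(v,\tilde w)$.

Order the $\eps$--solutions by extension. These bounds and the lower semicontinuity of $W$ show that every chain has an upper bound. Take a maximal element, defined on $[0,t]$, and suppose that $t<\tau$.

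Choose $(v,w)$ and $\xi$ as in \eqref{cal} from $(t,y(t))$. Let $\tilde\xi$ be the trajectory of $(v,\tilde w)$ from the same point. Let $\Phi_r$ and $\tilde\Phi_r$ be the flows of $\dot x=G(x)w$ and $\dot x=G(x)\tilde w$ from time $t$ to time $r$. Near $y(t)$ they tend to the identity in $C^1$ as $r\downarrow t$. We have
\[
\frac{d}{dr}\Phi_r^{-1}(\xi(r))=D\Phi_r^{-1}(\xi)\,[f(\xi)+B(\xi)v],
\]
and likewise for $\tilde\Phi$ and $\tilde\xi$. Put $\alpha=\int_t^r(1+\|v\|)$. Then both $\Phi_r^{-1}(\xi(r))$ and $\tilde\Phi_r^{-1}(\tilde\xi(r))$ equal
\[
y(t)+\int_t^r\big[f(y(t))+B(y(t))v(s)\big]ds+o(\alpha).
\]
Therefore $y_r=\tilde\Phi_r\Phi_r^{-1}(\xi(r))$ satisfies $y_r-\tilde\xi(r)=o(\alpha)$. Invariance gives $W(r,y_r)=W(r,\xi(r))$.

Extend $y$ to $[t,r]$ by $y(s)=\tilde\xi(s)+\frac{s-t}{r-t}(y_r-\tilde\xi(r))$. On this interval, $\int\|e\|=o(\alpha)$ and $q(y)-q(\xi)=o(1)$. For $r$ close to $t$, this is a longer $\eps$--solution, contradicting maximality. Hence $t=\tau$. Let $\eps\to0$ in \eqref{apx} and use Lemma~\ref{compact}.
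\end{proof}

\begin{lemma}\label{prop}
Let $k\in\cL$.
\begin{enumerate}
\item[(a)] Let $p_0\in\partial(S^w_\tau k)(x_0)$ and let $v$ minimize $J_k(\tau,x_0;\cdot,w)$. Then the solution of \eqref{ham} from $(x_0,p_0)$ exists on $[0,\tau]$, its first component is the trajectory of $(v,w)$, and $p(\tau)\in\partial k(x(\tau))$.
\item[(b)] Let $\eta\in\partial k(y)$. For all small $\tau$ and all piecewise constant $w$ with $\|w(t)\|\le1$, the solution of \eqref{ham} ending at $(y,\eta)$ satisfies $p(0)\in\partial(S^w_\tau k)(x(0))$, and $v=-B'p$ minimizes $J_k(\tau,x(0);\cdot,w)$.
\item[(c)] For analytic data, a solution of \eqref{ham} that meets $Z$ is contained in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Parametrize trajectories by their terminal state $\tilde y$ and their input $\tilde v$, with $w$ fixed. The initial state $X$ and the running cost $C$ are smooth functions of $(\tilde y,\tilde v)$. Since $k(\tilde y)+C\ge S^w_\tau k(X)$, the function
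\[
k(\tilde y)-\Psi(\tilde y,\tilde v),\qquad \Psi=p_0'X-\rho\|X-x_0\|^2-C,
\]
is minimal at $(x(\tau),v)$ when $\rho$ is large. Let $p$ solve the linear equation $\dot p=-q_x-(f+Bv+Gw)_x'p$ with $p(0)=p_0$. Integration by parts gives
\[
\delta\Psi=p'(\tau)\,\delta y-\int_0^\tau(v+B'p)'\delta v\,dt.
\]
Thus $v=-B'p$, so $(x,p)$ solves \eqref{ham}, and $p(\tau)\in\partial k(x(\tau))$.

(b) Take a quadratic polynomial $\psi\le k$ with $\psi(y)=k(y)$ and $\nabla\psi(y)=\eta$. For small $\tau$, the method of characteristics gives a solution of
\[
U_t+\cH(x,U_x)+U_x'G(x)w=0,\qquad U(\tau,\cdot)=\psi,
\]
on $[0,\tau]\times\{\|x-y\|\le1\}$. It is smooth in $x$ and bounded uniformly in $\tau$ and $w$. Along a trajectory in this ball,
\[
\frac{d}{dt}U+q+\tfrac12\|v\|^2=\tfrac12\|v+B'U_x\|^2.
\]
Such a trajectory therefore costs at least $U(0,x_0)$. A trajectory that starts within distance $1/2$ of $y$ and leaves the ball has $\int\|v\|\ge c$ for some constant $c>0$. It costs at least $c^2/(2\tau)$, which exceeds $\sup U$ for small $\tau$.

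Hence $S^w_\tau k\ge U(0,\cdot)$ within distance $1/2$ of $y$. The characteristic ending at $(y,\eta)$ gives equality at $x(0)$, and $U_x(0,x(0))=p(0)$.

(c) For constant $w$ and $\phi\in\cI$, the function $\phi(\lambda(t))$ is analytic, and all its derivatives vanish where $\lambda$ meets $Z$. This settles the piecewise constant case. The general case follows by approximation, since $Z$ is closed.
\end{proof}

\section{Proof of Theorem~\ref{reg}}\label{aB}

\emph{Proof of Necessity.} Let $k$ be regular and $\eta\in\partial k(y)$. By Lemmas~\ref{compact} and~\ref{inv}, $S^w_\tau k=V_\tau k$ is $G$--invariant. Lemma~\ref{prop}(b) then gives
\[
\sigma_i\big(e^{-t_rY_r}\cdots e^{-t_1Y_1}(y,\eta)\big)=0,\qquad i\ge1,
\]
for all small $t_j\ge0$, where each $Y_j$ is $\vec\sigma_0$ or $\vec\sigma_0+\vec\sigma_a$ with $a\ge1$. Differentiation at $t_1=\dots=t_r=0$ gives $Y_1\cdots Y_r\sigma_i(y,\eta)=0$. By multilinearity, all the brackets \eqref{br} vanish at $(y,\eta)$.

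\medskip
\emph{Proof of Sufficiency.} Fix $\tau$ and $w$. Let $W(t,x)$ be the minimum over $v$ of the cost on $[t,\tau]$, with free input $w$ and terminal cost $k$. By Lemma~\ref{compact} and the continuity of translations in $L^2$, $W$ is lsc. Its minimizers satisfy \eqref{cal}.

Let $p\in\partial W(t,\cdot)(x)$. By Lemma~\ref{prop}(a) and \eqref{range}, the solution of \eqref{ham} from $(x,p)$ ends in $Z$. By Lemma~\ref{prop}(c), $(x,p)\in Z$, so $G'p=0$. Thus $W(t,\cdot)$ is $G$--invariant, and Lemma~\ref{exchange} gives $S^{\tilde w}_\tau k\le S^w_\tau k$. Since $w$ and $\tilde w$ are arbitrary, $k$ is regular. \qed

\section{Proof of Theorem~\ref{two}}\label{aC}

\emph{Proof of Sufficiency.} Every control satisfies
\begin{equation}
J_h(\tau,x_0;v,w)\ge J_{\bar h}(\tau,x_0;v,w)\ge S^w_\tau\bar h(x_0)=S_\tau\bar h(x_0).\label{chain}
\end{equation}
When the right side is finite, equality holds throughout exactly for the controls in item~2. Hence the problem is solvable and $V_\tau h=S_\tau\bar h$. Lemma~\ref{compact} gives lower semicontinuity and \eqref{hbar}.

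\medskip
\emph{Proof of Necessity.} Define $\bar h$ by \eqref{hbar}. Then $\bar h\in\cL$, and the choice $y=e^{-\tau f}x$, $u=0$ shows that $\bar h\le h$.

Fix $\tau$. Put $W(t,\cdot)=V_{\tau-t}h$ for $t<\tau$ and $W(\tau,\cdot)=\bar h$. This function is lsc, it is $G$--invariant for $t<\tau$ by Lemma~\ref{inv}, and optimal controls satisfy \eqref{cal}. By Lemma~\ref{exchange}, $S^w_\tau\bar h\le V_\tau h$ for every $w$.

For the reverse inequality, let $u$ lead from $x_0$ to $y$ in time $\tau$. Choose $(\eps_j,y_j)\to(0,y)$ with $V_{\eps_j}h(y_j)\to\bar h(y)$. Let $x_j\to x_0$ be the states that $u$ takes to $y_j$. Then
\[
V_{\tau+\eps_j}h(x_j)\le C(\tau,x_j;u)+V_{\eps_j}h(y_j).
\]
Lower semicontinuity gives $V_\tau h(x_0)\le J_{\bar h}(\tau,x_0;u)$. Thus $S^w_\tau\bar h=V_\tau h$ for all $w$, and $\bar h$ is regular. An optimal control gives equality in \eqref{chain}, which proves item~2. \qed

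\section{Proof of Theorem~\ref{thin}}\label{aD}

Appendix~\ref{aE} needs a relative version, which contains the theorem.

\begin{lemma}\label{rel}
Let $h\in C^2$. Let $M$ be $(0,\infty)\times\R^n$ or, for analytic data, an orbit in this space of the fields $-\partial_\tau+f$, $b_j$, $g_i$. Put $\ell=\dim M$. In each chart of $M$, the set $E\cap M$ is covered by countably many Lipschitz images of subsets of $\R^{\ell-1}$.
\end{lemma}
\begin{proof}
Write $z=(\tau,x)$ and $V(z)=V_\tau h(x)$. This function is usc, so it is $G$--invariant by Lemma~\ref{inv}.

\emph{Step 1: upper supports.} Let $u$ be optimal at $z$, with extremal $\lambda(\cdot)=(x,p)(\cdot)$. Put
\[
\varphi_u(\tilde\tau,\tilde x)=J_h\big(\tilde\tau,\tilde x;u(\tau\,\cdot/\tilde\tau)\big).
\]
After time is rescaled to $[0,1]$, $\tilde\tau$ is a smooth parameter of the dynamics and the cost. So $\varphi_u$ is $C^2$, with local bounds that are uniform when $u$ is bounded in $L^2$. We have $V\le\varphi_u$, with equality at $z$. Since $v=-B'p$ and $G'p=0$, the adjoint formula gives
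\begin{equation}
\nabla\varphi_u(z)=\Big(\frac1\tau\int_0^\tau\cH(\lambda(t))\,dt,\;p(0)\Big).\label{grad}
\end{equation}

\emph{Step 2: moving the supports.} Fix $a\in\{0,\dots,m_1\}$. For small $\delta\ge0$, we construct functions $\varphi_\delta$ that touch $V$ from above at points $z_\delta=(\tau_\delta,x_\delta)$, with $\varphi_0=\varphi_u$ and $z_0=z$. They are bounded in $C^2$ on a fixed neighborhood of $z$. The curve $(z_\delta,\nabla\varphi_\delta(z_\delta))$ is $C^1$, and $\lambda_\delta=(x_\delta,\nabla_x\varphi_\delta(z_\delta))$ satisfies
\begin{equation}
\frac{d\lambda_\delta}{d\delta}\Big|_{\delta=0}=\vec\sigma_a(\lambda(0)).\label{dir}
\end{equation}

For $a\ge1$, take $\varphi_\delta(\tilde\tau,\tilde x)=\varphi_u(\tilde\tau,e^{-\delta g_a}\tilde x)$. By $G$--invariance it touches $V$ at $(\tau,e^{\delta g_a}x)$, and $\lambda_\delta=e^{\delta\vec\sigma_a}\lambda(0)$.

For $a=0$, let $u^\delta=u(\delta+\cdot)$, which is optimal at $(\tau-\delta,x(\delta))$. Let $\Phi_\delta$ be the flow of $\dot\xi=G(\xi)w$ on $[0,\delta]$. Its cotangent lift $\Psi_\delta$ is the flow of $\sum w_i\vec\sigma_i$. Take $\varphi_\delta(\tilde\tau,\tilde x)=\varphi_{u^\delta}(\tilde\tau,\Phi_\delta\tilde x)$. It touches $V$ at $(\tau-\delta,\Phi_\delta^{-1}x(\delta))$, and
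\[
\lambda_\delta=\Psi_\delta^{-1}(\lambda(\delta)),\qquad
\frac{d\lambda_\delta}{d\delta}=D\Psi_\delta^{-1}(\lambda(\delta))\,\vec\sigma_0(\lambda(\delta)).
\]
This derivative is continuous and gives \eqref{dir}. By \eqref{grad}, the remaining component of the gradient is the mean of $\cH(\lambda(\cdot))$ over $[\delta,\tau]$, which is $C^1$ in $\delta$.

In both cases, if $z\in M$, then $z_\delta$ is a $C^1$ curve in $M$.

\emph{Step 3: restriction to $M$.} By induction on \eqref{br}, each $\phi\in\cI$ is a polynomial, with coefficients smooth in $x$, in functions $p'X$. Here $X$ belongs to the Lie ideal generated by the $b_j$ and $g_i$ in the Lie algebra of $f,b_j,g_i$. These fields are tangent to $M$. Hence, over $M$, $\phi$ depends only on the restriction of the covector to $TM$ and defines a smooth function on $T^*M$.

From now on we work in a chart of $M$ and write $\mu=(z,\gamma)\in\R^\ell\times\R^\ell$ for points of $T^*M$. Call $\mu$ an \emph{$N$--contact} if the ball of radius $1/N$ about $z$ lies in the chart and, on that ball,
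\[
V(\tilde z)\le V(z)+\gamma'(\tilde z-z)+N\|\tilde z-z\|^2.
\]

Let $z\in E\cap M$, with $\lambda(0)\notin Z$. Since $\sigma_i(\lambda(0))=0$ for $i\ge1$, a shortest bracket \eqref{br} that is nonzero at $\lambda(0)$ has the form $\{\sigma_a,\phi\}$ with $\phi(\lambda(0))=0$. By Step~2, for some integer $N$ there is a $C^1$ curve $\mu_\delta$ of $N$--contacts, starting over $z$, such that
\begin{equation}
\phi(\mu_0)=0,\qquad \frac{d}{d\delta}\phi(\mu_\delta)\Big|_{\delta=0}\ne0.\label{trans}
\end{equation}
There are countably many choices of $\phi$ and $N$. It therefore suffices to treat the set $F$ of such starting points $\mu_0$ with $\phi$ and $N$ fixed and with $z$ in a fixed ball of diameter $1/(2N)$.

\emph{Step 4: a missing direction.} Take two $N$--contacts whose base points are within $1/N$ of each other. Adding their defining inequalities gives $(2N\Delta z-\Delta\gamma)'\Delta z\ge0$. Put $m(\mu)=(2N+1)z-\gamma$. Then $\Delta m$ is the sum of $\Delta z$ and $2N\Delta z-\Delta\gamma$, so both have norm at most $\|\Delta m\|$. Thus
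\begin{equation}
\|\Delta\mu\|\le(2N+2)\|\Delta m\|.\label{minty}
\end{equation}
In particular, $F$ is a Lipschitz image of $m(F)\subset\R^\ell$.

Let $\mu_0\in F$ and $e=\frac{d}{d\delta}m(\mu_\delta)|_{\delta=0}$. Suppose that there are $\nu_j\in F$ and $\delta_j\downarrow0$ with $m(\nu_j)=m(\mu_0)+\delta_je+o(\delta_j)$. Then \eqref{minty} gives $\|\nu_j-\mu_{\delta_j}\|=o(\delta_j)$. Since $\phi(\nu_j)=0$, we obtain $\phi(\mu_{\delta_j})=o(\delta_j)$, contradicting \eqref{trans}.

Hence $e\ne0$, and $m(F)$ misses a truncated open cone with vertex $m(\mu_0)$. The axis, aperture and height of this cone can be chosen from a countable list. Consider the points of $m(F)$ that share one choice and lie in a ball of diameter smaller than the height. None of them lies in the cone of another, so they lie on a Lipschitz graph over the hyperplane orthogonal to the axis. Countably many such graphs cover $m(F)$.
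\end{proof}

\section{Proof of Theorem~\ref{main}}\label{aE}

Let $c_\tau(x,y)\in[0,\infty]$ be the infimum of the running costs of the controls that lead from $x$ to $y$ in time $\tau$. Let $k_y$ be the indicator of $L(y)$.

\medskip
\emph{Proof of Sufficiency.} Condition~2 with $\tau=0$ says that the leaves are closed, so $k_y\in\cL$. By (F1), its proximal subgradients are orthogonal to $\cD$. By Condition~1 and Theorem~\ref{reg}, $k_y$ is regular. Hence a leaf that meets $K(\tau,x_0,a)$ also meets $K_0(\tau,x_0,a)$. With Condition~3, this gives
\begin{equation}
K(\tau,x_0,a)=\bigcup\{L(y):y\in K_0(\tau,x_0,a)\}=\{y:S_\tau k_y(x_0)\le a\}.\label{sat}
\end{equation}
By Condition~2 this set is closed.

Take a minimizing sequence for a continuous coercive $h$. Along a subsequence, the terminal states tend to some $y$ and the running costs tend to some $a$. Then $y\in K(\tau,x_0,a+\eps)$ for all $\eps>0$. By \eqref{sat}, $y\in K(\tau,x_0,a)$, so an optimal control exists.

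By \eqref{sat} and regularity, $S^w_\tau k_y(x_0)=c_\tau(x_0,y)$ for every $w$. With $\bar h$ as in \eqref{leafmin},
\[
S^w_\tau\bar h(x_0)=\inf_y\big[h(y)+S^w_\tau k_y(x_0)\big]=V_\tau h(x_0).
\]
The description of the optimal controls now follows from \eqref{chain}.

\medskip
\emph{Proof of Necessity.} We also use the reversed system, in which $f,B,G$ change sign. It satisfies Assumption~\ref{A}, and its objects carry the superscript $-$. Since $\sigma_a^-(x,p)=\sigma_a(x,-p)$,
\[
Z^-=\{(x,p):(x,-p)\in Z\},\qquad V^-_\tau k(y)=\inf_x\big[k(x)+c_\tau(x,y)\big].
\]
Let $\mathcal A$ be the set of functions that are regular for the reversed system. By Theorem~\ref{reg}, a function $k\in\cL$ belongs to $\mathcal A$ exactly when $(x,p)\in Z^-$ for all $p\in\partial k(x)$.

\emph{Step 1: $c_\tau(x,\cdot)$ is lsc, and is attained where it is finite.} Let $\underline c$ be its lsc envelope, and let $\underline c(y)<\infty$. The function
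\[
\omega(r)=\sup_{\|\tilde y-y\|\le r}\big[\underline c(y)-\underline c(\tilde y)\big]
\]
is nonnegative, nondecreasing and bounded, and tends to $0$ as $r\downarrow0$. Put $h(\tilde y)=r+\int_1^2\omega(sr)\,ds$, where $r=\|\tilde y-y\|$. Then $h$ is continuous and coercive, and $y$ is the only minimizer of $\underline c+h$. Also $V_\tau h(x)=\underline c(y)$. An optimal control for $h$ must therefore end at $y$ with running cost $\underline c(y)$.

\emph{Step 2: $c_\tau(x,\cdot)\in\mathcal A$.} Let $\eta\in\partial c_\tau(x,\cdot)(y)$. Choose a coercive quadratic polynomial $h\ge0$ with $\nabla h(y)=-\eta$ such that
\begin{equation}
c_\tau(x,\tilde y)+h(\tilde y)\ge V_\tau h(x)+\|\tilde y-y\|^2\qquad\text{for all }\tilde y.\label{growth}
\end{equation}
Let $M$ be the orbit through $(\tau,x)$ in Lemma~\ref{rel}, and fix $\eps>0$. Consider the pairs $(\tau-s,\tilde x)$ reached from $(\tau,x)$ with $\|u(t)\|\le1$ and $s\le s_0$. For small $s_0$, the running cost of reaching them is at most $\eps$, and upper semicontinuity gives $V_{\tau-s}h(\tilde x)\le V_\tau h(x)+\eps$.

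By (F3), these pairs have nonempty interior in $M$. By Lemma~\ref{rel}, one of them lies outside $E$. It admits an optimal control by hypothesis, with some terminal state $\tilde y$. By Lemma~\ref{prop}(c), $(\tilde y,\nabla h(\tilde y))\in Z$. Concatenating the two controls and using \eqref{growth} gives $\|\tilde y-y\|^2\le2\eps$. Letting $\eps\to0$, we obtain $(y,-\eta)\in Z$.

\emph{Step 3: the cost of a jump.} Define
\[
d(x,y)=\liminf_{\tau\downarrow0,\;\tilde y\to y}c_\tau(x,\tilde y).
\]
Then $d(x,\cdot)\in\cL$ and $d(x,x)=0$. We claim that $d(x,\cdot)\in\mathcal A$.

Let $\eta\in\partial d(x,\cdot)(y)$. Choose a smooth $\psi$ with $\nabla\psi(y)=\eta$ such that $y$ is the only minimizer of $d(x,\cdot)-\psi$ on the closed unit ball about $y$. Take $\tau_j\downarrow0$ along which the lower limit $d(x,y)$ is realized. The minimizers $y_j$ of $c_{\tau_j}(x,\cdot)-\psi$ on this ball tend to $y$. By Step~2, $(y_j,\nabla\psi(y_j))\in Z^-$ for large $j$. Hence $(y,\eta)\in Z^-$.

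Next we show that, for $k\in\cL$,
\begin{equation}
k\in\mathcal A\quad\Longleftrightarrow\quad k(y)\le k(x)+d(x,y)\ \text{ for all }x,y.\label{char}
\end{equation}
If $k\in\mathcal A$, then $S^-_\tau k(\tilde y)=V^-_\tau k(\tilde y)\le k(x)+c_\tau(x,\tilde y)$, and \eqref{init} gives the inequality. Conversely, the inequality and $d(x,x)=0$ imply $\partial k(x)\subset\partial d(x,\cdot)(x)$. Since $d(x,\cdot)\in\mathcal A$ for every $x$, it follows that $k\in\mathcal A$.

\emph{Step 4: every possible jump is free.} Let $k\in\mathcal A$. Since $d\ge0$, \eqref{char} shows that $\theta k\in\mathcal A$ for $0<\theta\le1$. Thus $\phi(x,-\theta p)=0$ for these $\theta$, for all $\phi\in\cI$ and all $p\in\partial k(x)$. Each $\phi$ is a polynomial in $p$, so the identity holds for every real $\theta$. In particular, $2k\in\mathcal A$.

Applying \eqref{char} to $2d(x,\cdot)$ gives $2d(x,y)\le d(x,y)$. Hence $d(x,\cdot)$ is the indicator of a closed set $N(x)$ containing $x$.

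\emph{Step 5: $N(y)=L(y)$.} The proximal subgradients of the indicator $d(y,\cdot)$ satisfy $\phi(x,-\theta p)=0$ for all $\theta$. Differentiation at $\theta=0$ gives $p'X_\phi(x)=0$. By (F1), $L(y)\subset N(y)$.

By \eqref{char}, $0\in\mathcal A$, so $\phi(x,0)\equiv0$ for all $\phi\in\cI$. This has three consequences:
\begin{itemize}
\item the zero function is regular for the original system, by Theorem~\ref{reg};
\item $\vec\phi(x,0)=(X_\phi(x),0)$;
\item $X_{\{\phi,\psi\}}=[X_\phi,X_\psi]$, so the tangent space of a leaf at $x$ is $\cD(x)$, by (F2).
\end{itemize}

Let $\hat y\in N(y)$. Apply Lemma~\ref{prop}(b) with $k=0$, $\eta=0$ and $w=0$. For a small $\tau$ it gives $\lambda_0=(x_0,p_0)$ with $p_0\in\partial(S_\tau0)(x_0)$ and $c_\tau(x_0,y)\le S_\tau0(x_0)$. By Step~2 and \eqref{char}, $c_\tau(x_0,\hat y)\le c_\tau(x_0,y)$. By Step~1, some control $(v,w)$ leads from $x_0$ to $\hat y$ with running cost at most $S_\tau0(x_0)=S^w_\tau0(x_0)$. Thus $v$ is a minimizer for the zero terminal cost.

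For $s\in[0,1]$ we have $S^{sw}_\tau0=S_\tau0$. By Lemma~\ref{prop}(a), the solution of \eqref{ham} from $\lambda_0$ with input $sw$ exists on $[0,\tau]$ and ends at a point $(y_s,0)$. The curve $y_s$ is smooth, with $y_0=y$ and $y_1=\hat y$.

The points $(\tau,y_s,0)$ lie in the orbit $\mathcal O$ through $(0,\lambda_0)$ of the fields $\partial_t+\vec\sigma_0,\vec\sigma_1,\dots,\vec\sigma_{m_1}$. By (F2), the tangent spaces of $\mathcal O$ are spanned by $\partial_t+\vec\sigma_0$ and the fields $\vec\phi$ with $\phi\in\cI$. So $\mathcal O\cap\{t=\tau\}$ is a manifold whose tangent spaces are spanned by the $\vec\phi$. Each of its components lies in one orbit of these fields. By (F2) again, the curve lies in one component. The orbit of the fields $\vec\phi$ through $(y,0)$ is $L(y)\times\{0\}$. Hence $\hat y\in L(y)$.

\emph{Step 6: the three conditions.} By Step~5, every leaf is closed and $k_y=d(y,\cdot)\in\mathcal A$. A closed leaf is an embedded submanifold. Indeed, it is a countable union of compact coordinate discs, so by Baire's theorem it coincides with one of these discs near some point. The flows of the $X_\phi$ carry this property to every point of the leaf.

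Consequently $\partial k_y(y)$ is the subspace $\cD(y)^\perp$, and Condition~1 follows from $k_y\in\mathcal A$. By Step~1, $K(\tau,x_0,a)=\{y:c_\tau(x_0,y)\le a\}$, and this set is closed. By Step~2 and \eqref{char}, it is a union of leaves, which is Condition~3. The derivation of \eqref{sat} used only Conditions~1 and~3 and the closedness of the leaves. Hence \eqref{sat} holds, and Condition~2 follows. \qed

\section{Proof of Corollary~\ref{cor}}\label{aF}

1. The dimension of $\cD$ is maximal on an open dense set. There the Frobenius theorem gives coordinates $(\xi,\zeta)$ in which $\cD^\perp=\{p_\zeta=0\}$. Since $g_i=X_{\sigma_i}$, the input $w$ does not enter the equation for $\xi$.

If $k\in\mathcal A$, then $S^-_\tau k\in\mathcal A$ by dynamic programming. By \eqref{char}, this function is constant on leaves, so its proximal subgradients lie in $\cD^\perp$. Apply Lemma~\ref{prop}(b) to the reversed system, with $k=k_y$, $w=0$ and any $\eta\in\cD(y)^\perp$. It shows that $\vec\sigma_0^{\,-}$ is tangent to $\{p_\zeta=0\}$, that is, $\cH_\zeta=0$ on this set. The terms of degree $0$, $1$ and $2$ in $p_\xi$ show that $q$, $f_1$ and $B_1B_1'$ are independent of $\zeta$.

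\medskip
2. When $R=0$, each $\phi\in\cI$ has the form $p'X_\phi(x)+\alpha_\phi(x)$. Since $\cD(x)=\R^n$, the set $Z$ has at most one point over $x$. It has one exactly when the vectors $(X_\phi(x),\alpha_\phi(x))$ have rank $n$. By Theorem~\ref{thin} this happens on a non--null set of $x$, and hence everywhere by analyticity.

Thus $Z$ is the graph of an analytic one--form. Locally it is cut out by $n$ elements of $\cI$ with independent differentials, whose brackets vanish on $Z$. Their Hamiltonian fields therefore span the tangent spaces of $Z$, and $Z$ is Lagrangian. Hence $Z$ is the graph of $-\nabla\varphi$ for an analytic function $\varphi$.

Since $\sigma_i=0$ on $Z$ for $i\ge1$, we have $G'\nabla\varphi=0$. Since $\{\phi,\cH\}=0$ on $Z$ for all $\phi\in\cI$, the function $\cH=q-f'\nabla\varphi$ is constant on $Z$. The last assertion follows from Lemma~\ref{prop}(c) and $p(\tau)=\nabla h(x(\tau))$. \qed

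\section{Proof of Theorem~\ref{inf}}\label{aG}

\emph{Proof of Sufficiency.} By items~1 and~2, every $u\in\mathcal U(x_0)$ satisfies $C(\tau,x_0;u)+U(x(\tau))\ge U(x_0)$. Since $U(x(\tau))\to0$, we obtain $C(\infty,x_0;u)\ge U(x_0)$. The controls in item~3 give equality.

\medskip
\emph{Proof of Necessity.} Take $U=V_\infty$. Then $U(0)=0$. The admissible class is preserved by taking tails and by prefixing finite pieces. Dynamic programming therefore gives $V_\tau U=U$, and the restriction of an optimal control attains this value. This proves item~3. It also shows that Problem~1 is solvable for $U$ with a continuous value. Formula \eqref{hbar} gives $\bar U=U$, and Theorem~\ref{two} yields items~1 and~2. \qed

\end{document}
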